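# Asymptotically shortest high-confidence intervals for location parameters in symmetric location-scale families

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior guess can shorten a confidence interval for a location parameter when the scale is unknown. We determine by how much, in the limit where the error probability $\alpha$ tends to 0. Let $n\ge1$ be fixed, let the error density $\rho$ be symmetric with $\kappa=\operatorname{ess\,sup}_{\nu>0}\nu\rho(\nu)<\infty$, and let the prior predictive density $q$ have a finite mean. We prove that the smallest prior expected width of a valid confidence set is asymptotic to $2\kappa G(q)\alpha^{-1/n}$, where $G(q)$ is an explicit moment of the decreasing rearrangement of $q$. For normal data and conjugate priors with $\mathrm E\sigma<\infty$, the augmented $t$-interval attains the optimum as $\alpha\to0$, uniformly in $n$. At each fixed $n\ge2$, every interval with constant coverage, including Student's, has limiting efficiency zero. For positive continuous $\rho$ with sufficiently light tails, the prior that Gerard (2026) derived for $n=1$ gives asymptotically valid credible intervals at every fixed $n$. Finally, for normal data with $n\ge2$, we prove a sharp inequality governing how the width must grow as the guess gets worse.

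## 1 Introduction

Consider $n\ge1$ independent observations
$$X_i=\mu+\sigma Z_i, \tag{1}$$
where the $Z_i$ have a symmetric density $\rho$ and both $\mu$ and $\sigma$ are unknown. Let $A$ be a guess at $\mu$, fixed in advance. We call a confidence set *valid* if its coverage is at least $1-\alpha$ at every parameter value. With a guess, bounded valid intervals exist even for $n=1$ (Abbott and Rosenblatt, 1962; Edelman, 1990), and related intervals have been proposed for larger samples (Blachman and Machol, 1987; Wall et al., 2001).

Gerard (2026) gave two Bayesian derivations of such intervals. The first uses credible intervals under a prior chosen to make the posterior tails heavy. At $n=1$ these are valid asymptotically as $\alpha\to0$. The second treats $A$ as an extra observation and recalibrates the $t$-interval. This *augmented $t$-interval* is valid for all $n$ and beats Student's interval when $A$ is near $\mu$.

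How short can a valid interval be? Pratt (1961, 1963) answered this for a normal mean with known variance. With unknown variance, Farchione and Kabaila (2008) and Yu and Hoff (2018) optimize within restricted classes, and Portnoy (2019) solves a minimax problem for $n=1$. He (2027) finds the smallest radius that can be guaranteed from a bound on $\max_i|X_i|$. The closest result to ours is that of Wang and Ramdas (2023). For normal data they prove a minimax lower bound of order $\alpha^{-1/n}$ and observe that their universal inference interval grows at this rate. We find the exact constant, for every symmetric $\rho$ with $\nu\rho(\nu)$ bounded and every predictive density with a finite mean. The minimum is taken over all valid sets, including disconnected and randomized ones.

Do the Bayesian constructions reach this bound? Under a normal conjugate prior with $\mathrm E\sigma<\infty$, the augmented $t$-interval does, and its efficiency tends to 1 uniformly in the sample size. For $n\ge2$, Student's interval and the constant-coverage intervals of Yu and Hoff (2018) have widths of order at least $\alpha^{-1/(n-1)}$. At high confidence, insisting on constant coverage therefore costs one degree of freedom. As for the credible intervals, Gerard (2026) found by simulation that they undercover at the 95% level once $n\ge2$. We show, under conditions on $\rho$, that their validity as $\alpha\to0$ nevertheless extends to every fixed $n$.

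What does a poor guess cost? For normal data and $n\ge2$, we give a sharp constraint on the width as a function of $\nu=(\mu-A)/\sigma$. We also find how accurate the guess must be to improve on the order of Student's width.

Section 2 gives the optimal width. Section 3 treats the two Bayesian constructions, and Section 4 treats inaccurate guesses. Section 5 is a numerical illustration and Section 6 a discussion. The proofs are in Appendix S1.

## 2 The shortest valid interval

### 2.1 Shortest intervals: symmetric location-scale families

We allow the shape of the errors to be unknown too. Let $\mathcal F$ be a class of symmetric densities, possibly a single one, and require validity for all $\mu$, $\sigma$ and $\rho\in\mathcal F$. Confidence sets are jointly measurable and may be randomized. The width $|C|$ is Lebesgue measure. Define
$$\kappa=\sup_{\rho\in\mathcal F}\ \operatorname*{ess\,sup}_{\nu>0}\ \nu\rho(\nu).$$

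Let $q$ be a probability density on $\mathbb R^n$. If $q$ is the predictive density of $X=(X_1,\dots,X_n)$ under a prior, then $\mathrm E_q|C|$ is the prior expected width. Our target is
$$W_\alpha(q)=\inf\{\mathrm E_q|C| : C\text{ is valid at level }1-\alpha\}.$$

Let $q^*$ be the decreasing rearrangement of $q$, that is, the nonincreasing function on $(0,\infty)$ whose upper level sets have the same measures as those of $q$. By Ryff's theorem (Bennett and Sharpley, 1988, Chapter 2, Section 7), there is a measure-preserving map $V$ from $\{q>0\}$ to $\{q^*>0\}$ with $q=q^*\circ V$ almost everywhere. Set $V=\infty$ where $q=0$. In the absence of ties, $V(x)$ is the volume of the set of samples that are more probable than $x$. Put
$$G(q)=\int_0^\infty v^{1/n}q^*(v)\,dv=\mathrm E_q\,V(X)^{1/n},\qquad D=\mathrm E_q\max_i|X_i-A|.$$

**Theorem 1.** *Fix $n\ge1$, assume $\kappa<\infty$ and $D<\infty$, and let $w_\alpha=2\kappa G(q)\alpha^{-1/n}$.*

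*(i) $W_\alpha(q)/w_\alpha\to1$ as $\alpha\to0$.*

*(ii) For all $\alpha\in(0,1)$ and $\varepsilon>0$, the interval*
$$A\pm\max\Big\{(1+\varepsilon)\,\kappa\,\{V(X)/\alpha\}^{1/n},\ (1+1/\varepsilon)\max_i|X_i-A|\Big\} \tag{2}$$
*is valid. For $\varepsilon=\sqrt{2D/w_\alpha}$, its expected width under $q$ is at most $(\sqrt{w_\alpha}+\sqrt{2D})^2$.*

*(iii) If every $\rho\in\mathcal F$ is unimodal, then for all $\alpha\in(0,1)$,*
$$\big|\sqrt{W_\alpha(q)}-\sqrt{w_\alpha}\,\big|\le\sqrt{2D}. \tag{3}$$

*Note 1.* No smoothness is needed, so the uniform density is covered. If $\kappa=\infty$, the proof shows that $\alpha^{1/n}W_\alpha(q)\to\infty$.

*Note 2.* For a given $q$, the model matters only through $\kappa$. The normal density has $\kappa=(2\pi e)^{-1/2}$, and so does the class of all normal scale mixtures. The class of all symmetric unimodal densities has $\kappa=1/2$. To first order, protection against scale mixtures is therefore free. Protection against all symmetric unimodal errors multiplies the width by $\sqrt{\pi e/2}\approx2.07$, whatever $n$ is.

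*Note 3.* The proof of (ii) bounds the density of each observation separately. Hence (2) stays valid if each $X_i$ has its own unknown scale and its own density in $\mathcal F$.

### 2.2 Shortest intervals: normal linear model

The exponent $1/n$ does not change when nuisance coefficients are added, even if no residual degrees of freedom remain.

**Corollary 1.** *Let $X\sim\mathrm N_n(Hb,\sigma^2I)$ with $b$ and $\sigma$ unknown. Let the target be $\ell'Hb$, where $\ell\ne0$ lies in the column space of $H$, and let $b_0$ be a guess at $b$. If $q$ has a finite mean, then (3) holds with*
$$\kappa=|\ell|\sqrt{n/(2\pi e)},\qquad D=|\ell|\,\mathrm E_q|X-Hb_0|,$$
*where $|\cdot|$ is the Euclidean norm.*

## 3 Bayesian constructions

Both constructions of Gerard (2026) are scale equivariant about $A$, so we begin with a tool for such intervals. A *gauge* is a continuous function $R$ on $\mathbb R^n$ that is positive away from 0 and satisfies $R(cx)=cR(x)$ for $c>0$. Write $B=\operatorname{vol}\{R\le1\}$, and let $\omega_n$ be the volume of the Euclidean unit ball.

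**Lemma 1.** *Take $A=0$, and let $R$ be a gauge with $\max_i|x_i|\le dR(x)$. Let $c>0$.*

*(i) The interval $\pm(c+d)R(X)$ has error probability at most $B(\kappa/c)^n$.*

*(ii) If $q$ is a nonincreasing function of $R$, then $G(q)=B^{1/n}\mathrm E_qR(X)$.*

*(iii) For normal errors, $\bar X\pm cR(X)$ has error probability at most $(B/\omega_n)(c\sqrt n)^{-n}$. For this part, $R$ need only be nonnegative, measurable and homogeneous, with $B<\infty$.*

### 3.1 Augmented $t$-intervals

Add $m>0$ copies of $A$ to the sample, where $m$ need not be an integer. With $s^2=\sum_i(X_i-\bar X)^2$, the augmented mean and sum of squares are
$$\hat\mu=\frac{n\bar X+mA}{n+m},\qquad R_m^2=s^2+\frac{nm}{n+m}(\bar X-A)^2.$$
The augmented $t$-interval is $C^{\rm aug}=\hat\mu\pm c_\alpha R_m$, where $c_\alpha$ is the smallest valid multiplier. The multiplier $\eta$ of Gerard (2026) equals $c_\alpha\sqrt{(n+m)(n+m-1)}$.

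**Theorem 2.** *Let the errors be normal and fix $m>0$. Let $q$ be the predictive density when $\mu\mid\sigma\sim\mathrm N(A,\sigma^2/m)$ and $\sigma$ has any proper prior with a finite mean. Then*
$$\lim_{\alpha\to0}\ \sup_{n\ge1}\ \frac{\mathrm E_q|C^{\rm aug}|}{W_\alpha(q)}=1. \tag{4}$$
*For fixed $n$, as $\alpha\to0$,*
$$c_\alpha\sim(2\pi e)^{-1/2}\big\{\omega_n\sqrt{1+n/m}\,\big/\,\alpha\big\}^{1/n}. \tag{5}$$
*If $n\to\infty$ and $\alpha\to0$ at any relative rate, then $W_\alpha(q)\sim2\,\mathrm E(\sigma)\sqrt{\alpha^{-2/n}-1}$.*

*Note 4.* The interval does not use the prior for $\sigma$. To first order, even a correct guess at $\sigma$ would not shorten it.

*Note 5.* An argument of Pratt (1961) shows that constant coverage rules out this efficiency at fixed $n\ge2$. Such a set inverts similar tests, and among similar tests the one-sided $t$-test is most powerful (Lehmann and Romano, 2005, Chapter 5). Let $S$ be the sample standard deviation and $U=t_{1-\alpha,n-1}S/\sqrt n$. A value $y>\mu$ is then covered with probability at least $\Pr(y\le\bar X+U)$, and symmetrically for $y<\mu$. Integrating over $y$ gives
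$$\mathrm E_{\mu,\sigma}|C|\ge2\,\mathrm E(\bar X-\mu+U)_+\ge2t_{1-\alpha,n-1}\mathrm E(S)/\sqrt n. \tag{6}$$
This has order $\alpha^{-1/(n-1)}$. Student's interval and the intervals of Yu and Hoff (2018) therefore have efficiency $O(\alpha^{1/\{n(n-1)\}})$.

### 3.2 Credible intervals

Let $\rho$ be known, and write $\beta=\mu-A$. Following Gerard (2026), give $\beta$ the improper density $|\beta|^{-1}$ and give $|\beta|/\sigma$ an independent probability distribution $\Pi$ on $(0,\infty)$. We keep $\Pi$ fixed as $\alpha$ varies. Let $e_\Pi(\alpha)$ be the supremum over $(\mu,\sigma)$ of the error probability of the equal tailed $1-\alpha$ credible interval, and put
$$J=\int\{\nu\rho(\nu)\}^n\,\Pi(d\nu).$$

**Theorem 3.** *Fix $n\ge1$. Let $\rho$ be symmetric, positive and continuous, with $\sup_u|u|^{n+1}\rho(u)<\infty$. The posterior is proper for almost every sample, and the following hold as $\alpha\to0$.*

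*(i) $\liminf e_\Pi(\alpha)/\alpha\ge\kappa^n/J$. If $\Pi$ has compact support in $(0,\infty)$, then $e_\Pi(\alpha)/\alpha\to\kappa^n/J$.*

*(ii) $e_\Pi(\alpha)/\alpha\to1$ if and only if $\Pi$ is concentrated on the maximizers of $\nu\rho(\nu)$.*

*(iii) In that case there is a gauge $R$ with $B=1$ such that the endpoints are $A\pm\{1+o(1)\}\kappa\alpha^{-1/n}R(X-A\mathbf 1)$, uniformly in the sample. The expected width is asymptotic to $W_\alpha(q)$ for every $q$ with a finite mean that is a nonincreasing function of $R(x-A\mathbf 1)$.*

The point mass prior of Gerard (2026) satisfies the condition in (ii), and that condition does not involve $n$. The proof of Theorem 1 explains why the same prior keeps appearing. For testing a distant value $y$ of $\mu$, the scale $\sigma=|y-A|/\tilde\nu$, with $\tilde\nu$ maximizing $\nu\rho(\nu)$, is asymptotically least favorable at every sample size.

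## 4 Inaccurate guesses

In this section the errors are normal, $n\ge2$ is fixed, and $\nu=(\mu-A)/\sigma$.

### 4.1 Attainable width profiles

Call a measurable function $g:\mathbb R\to(0,\infty)$ *attainable* if, for all sufficiently small $\alpha$, some valid set satisfies
$$\mathrm E_{\mu,\sigma}|C|\le\sigma\,\alpha^{-1/n}g(\nu)\qquad\text{for all }\mu,\sigma.$$
Let $\chi$ have the chi distribution with $n-1$ degrees of freedom, and define
$$b_n=\frac{(n-1)\,\omega_{n-1}}{\sqrt n},\qquad \gamma_n=2(2\pi e)^{-1/2}\,b_n^{1/n}\,\mathrm E\chi^{1-1/n}.$$

**Theorem 4.** *For normal errors and $n\ge2$, every attainable $g$ satisfies*
$$\int_{-\infty}^\infty\{\gamma_n/g(\nu)\}^n\,d\nu\le1, \tag{7}$$
*and $\gamma_n$ cannot be replaced by a larger constant. If $g$ is even and nondecreasing in $|\nu|$, then some multiple of $g$ is attainable if and only if $\int g^{-n}<\infty$.*

Thus any attainable bound has the form $\gamma_n\sigma\{\alpha p(\nu)\}^{-1/n}$ for a sub-probability density $p$, which acts as an implicit prior. The width of the augmented $t$-interval grows linearly in $|\nu|$, and much slower growth is possible. A multiple of $\{(1+|\nu|)\log^2(2+|\nu|)\}^{1/n}$ is attainable, although no multiple of $(1+|\nu|)^{1/n}$ is.

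### 4.2 The transition to Student's interval

For $L\ge1$, define the minimax width
$$M_\alpha(L)=\inf_{C\text{ valid}}\ \sup_{\sigma>0,\ |\nu|\le L}\mathrm E_{\mu,\sigma}|C|/\sigma.$$

**Theorem 5.** *Let the errors be normal and fix $n\ge2$.*

*(i) For all sufficiently small $\alpha$ and all $L\ge1$,*
$$M_\alpha(L)\asymp\min\big\{(L/\alpha)^{1/n},\ \alpha^{-1/(n-1)}\big\},$$
*with constants depending only on $n$.*

*(ii) Let $L\ge1$ depend on $\alpha$. Valid sets whose expected width is a vanishing fraction of Student's, uniformly over $\sigma>0$ and $|\nu|\le L$, exist if and only if $L\alpha^{1/(n-1)}\to0$. They can then be taken to be intervals that, for every sample, are at most $1+o(1)$ times as wide as Student's.*

The $o(1)$ in (ii) cannot be dropped. Leeb and Kabaila (2017) proved that a valid set that is never larger than Student's interval equals it almost everywhere.

## 5 Expected widths from two observations

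Table 1 evaluates the bounds for normal data with $n=2$, $m=1$ and $\sigma=1$. Here $w_\alpha\approx1.4148\,\alpha^{-1/2}$. The bound for all valid sets is (3) with $D\le2$. The bound for the augmented $t$-interval is (S5) with $d=\sqrt2$, and the bound for constant coverage is (6).

| $\alpha$ | Any valid set | $w_\alpha$ | Augmented $t$ | Constant coverage | Student |
|---|---|---|---|---|---|
| $10^{-2}$ | $\ge3.1$ | 14.1 | $\le21.3$ | $\ge35.9$ | 71.8 |
| $10^{-4}$ | $\ge97$ | 141 | $\le149$ | $\ge3591$ | 7183 |
| $10^{-6}$ | $\ge1268$ | 1415 | $\le1422$ | $\ge359174$ | 718348 |

*Table 1: Prior expected widths when $\mu\sim\mathrm N(A,1)$.*

The fixed-$n$ approximations need $\alpha^{1/n}$ to be small. At $\alpha=0.05$ and $m=1$, formula (5) gives $\eta\approx19.36$, $6.18$ and $4.62$ for $n=1,2,3$. The values computed by Gerard (2026) are $19.31$, $5.79$ and $3.75$.

## 6 Discussion

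For fixed $n$, the high-confidence problem reduces to one about volume. Under a distant value $y$ of $\mu$ and the least favorable scale, the sampling density is nearly constant over all plausible samples. A valid procedure can then exclude $y$ on a set of plausible samples of volume about $\alpha(|y-A|/\kappa)^n$. The best procedure uses the most probable ones.

Which ingredients are borrowed? The reduction of expected width to testing is from Pratt (1961), and least favorable point masses for a variance go back to Lehmann and Stein (1948). The constant $\kappa$ appears for $n=1$ in Blachman and Machol (1987) and Gerard (2026). The functional $G$ is a continuous version of the guessing moments of Massey (1994) and Arıkan (1996), and (7) is analogous to Kraft's inequality. The proof of (7) averages over scales as in the Hunt–Stein theorem. The large-$n$ lower bound in Theorem 2 is a change of measure in the style of Bahadur (1971).

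What remains open? Our optimality statements are first order as $\alpha\to0$, and they do not identify the shortest interval at a fixed level. They also concern expected width, whereas Gerard (2026) compares expected squared widths. For that criterion, with $\sigma$ fixed in the prior, Theorem 2 and Jensen's inequality put the augmented $t$-interval asymptotically within a factor $n/(\mathrm E\chi_n)^2$ of the optimum. Here $\chi_n$ has $n$ degrees of freedom. The factor equals $\pi/2$ at $n=1$ and tends to 1.

## References

Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one observation on the first stage. *Ann. Inst. Statist. Math.* 14, 229–235.

Arıkan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory* 42, 99–105.

Bahadur, R. R. (1971). *Some Limit Theorems in Statistics*. SIAM.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

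Blachman, N. M. and Machol, R. E. (1987). Confidence intervals based on one or more observations. *IEEE Trans. Inform. Theory* 33, 373–382.

Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.* 44, 285–287.

Farchione, D. and Kabaila, P. (2008). Confidence intervals for the normal mean utilizing prior information. *Statist. Probab. Lett.* 78, 1094–1100.

Gerard, D. (2026). Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007.

He, E. (2027). How many observations does a confidence interval need? arXiv:2612.40279.

Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. *J. R. Stat. Soc. B* 79, 801–813.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

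Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Ann. Math. Statist.* 19, 495–516.

Massey, J. L. (1994). Guessing and entropy. *Proc. IEEE Int. Symp. Inform. Theory*, 204.

Portnoy, S. (2019). Invariance, optimality, and a 1-observation confidence interval for a normal mean. *Amer. Statist.* 73, 10–15.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34, 574–586.

Wall, M. M., Boen, J. and Tweedie, R. (2001). An effective confidence interval for the mean with samples of size one and two. *Amer. Statist.* 55, 102–105.

Wang, H. and Ramdas, A. (2023). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.

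Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105, 319–335.

## Appendix S1 Proofs of results

Throughout, we translate so that $A=0$.

### Theorem 1

Write $\|x\|=\max_i|x_i|$ and $Q(v)=\int_v^\infty q^*$. We use the bathtub principle: if $0\le\psi\le1$ and $\int\psi\le v$, then $\int\psi q\le1-Q(v)$. By Tonelli's theorem,
$$G(q)=\int_0^\infty Q(r^n)\,dr. \tag{S1}$$
The cube $\{2\|x\|\le r\}$ has volume $r^n$, so $Q(r^n)\le\Pr_q(2\|X\|>r)$. Hence $0<G(q)\le2D$.

*Upper bound.* For almost every $x_i$ we have $\sigma^{-1}\rho\{(x_i-y)/\sigma\}\le\kappa/|x_i-y|$. So every joint density $f$ in the model with $\mu=y$ satisfies
$$f(x)\le\{\kappa/(|y|-\|x\|)\}^n\qquad\text{for almost every }x\text{ with }\|x\|<|y|. \tag{S2}$$
Interval (2) always contains 0. If it excludes $y\ne0$, then $|y|-\|x\|>|y|/(1+\varepsilon)$, so $f(x)\le\{(1+\varepsilon)\kappa/|y|\}^n$. Exclusion also requires
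$$V(x)<\alpha\big[|y|/\{(1+\varepsilon)\kappa\}\big]^n.$$
Since $V$ preserves measure, the right side bounds the volume of the set of such $x$. The error probability is therefore at most $\alpha$. The expected width is at most $(1+\varepsilon)w_\alpha+2(1+1/\varepsilon)D$, and (ii) follows.

*Lower bounds.* Let $C$ be valid and put $\psi_y(x)=\Pr(y\notin C\mid X=x)$. For any measurable $K$, Tonelli's theorem and the bathtub principle give
$$\mathrm E_q|C|=\int\Pr\nolimits_q(y\in C)\,dy,\qquad \Pr\nolimits_q(y\in C)\ge Q\Big(\int_K\psi_y\Big)-\Pr\nolimits_q(X\notin K). \tag{S3}$$

Suppose first that the densities are unimodal. Given $0<\kappa'<\kappa$, choose $\rho\in\mathcal F$ and $\nu>0$ with $\nu\rho(\nu)\ge\kappa'$. For any $y$ and $M>0$, the density with $\mu=y$ and $\sigma=(|y|+M)/\nu$ satisfies
$$f(x)\ge\{\kappa'/(|y|+M)\}^n\qquad\text{on }K=\{\|x\|\le M\}. \tag{S4}$$
Take $M=\varepsilon|y|$. Validity gives $\int_K\psi_y\le\alpha\{(1+\varepsilon)|y|/\kappa'\}^n$. Insert this in (S3), integrate over $y$ using (S1), and let $\kappa'\uparrow\kappa$ to obtain
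$$\mathrm E_q|C|\ge\frac{w_\alpha}{1+\varepsilon}-\frac{2D}{\varepsilon}.$$
If $w_\alpha>2D$, the maximum over $\varepsilon$ is $(\sqrt{w_\alpha}-\sqrt{2D})^2$. Otherwise the lower bound in (3) is trivial. This proves (iii).

For general $\mathcal F$, choose $\rho$ and a Lebesgue point $\nu>0$ of $\rho$ with $\kappa'=\nu\rho(\nu)>0$. Such values $\kappa'$ come arbitrarily close to $\kappa$. Consider any valid sets along a sequence $\alpha\to0$. Fix $u\ne0$ and a cube $K$, and set $y=u\alpha^{-1/n}$ and $\sigma=|y|/\nu$. The density at $(y,\sigma)$ satisfies
$$\alpha^{-1}f(x)=(\nu/|u|)^n\prod_i\rho\{\nu-\operatorname{sign}(u)x_i/\sigma\}\longrightarrow(\kappa'/|u|)^n\qquad\text{in }L^1(K),$$
because $\sigma\to\infty$ and each factor converges in $L^1$ in its own variable. Validity gives $\limsup\int_K\psi_y\le(|u|/\kappa')^n$. By (S3), on letting $K$ increase to $\mathbb R^n$,
$$\liminf\Pr\nolimits_q(u\alpha^{-1/n}\in C)\ge Q\{(|u|/\kappa')^n\}.$$
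Fatou's lemma in $u$ and (S1) yield $\liminf\alpha^{1/n}\mathrm E_q|C|\ge2\kappa'G(q)$. Together with (ii), this proves (i). $\square$

### Corollary 1

Translate so that $b_0=0$, and use the norm $\|x\|=|\ell||x|$. Again $G(q)<\infty$, because $q$ has a finite mean. The proof of (3) used the model only through (S2) and (S4), so it suffices to check these.

At distance $r$ from its mean, a spherical normal density is at most $\{n/(2\pi er^2)\}^{n/2}$, with equality when $\sigma^2=r^2/n$. If $\ell'Hb=y$, then $|x-Hb|\ge(|y|-\|x\|)/|\ell|$, which gives (S2).

For (S4), take $Hb=y\ell/|\ell|^2$ and $\sigma^2=r_0^2/n$, where $r_0=(|y|+M)/|\ell|$. Every $x$ with $\|x\|\le M$ is within distance $r_0$ of this mean. $\square$

### Lemma 1

(i) If $y$ is excluded, then $R(x)<t$, where $t=|y|/(c+d)$. This set has volume $Bt^n$. On it $|y|-\|x\|\ge ct$, so (S2) bounds the density by $\{\kappa/(ct)\}^n$.

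(ii) The set $\{BR^n\le v\}$ has volume $v$ and maximizes $q$-probability among sets of that volume. So $Q(v)=\Pr_q(BR^n>v)$, and (S1) applies.

(iii) If $y$ is excluded, then $|x-y\mathbf 1|^2\ge n(\bar x-y)^2>nc^2R(x)^2$. The error probability is thus at most
$$\int(2\pi\sigma^2)^{-n/2}\exp\{-nc^2R(x)^2/(2\sigma^2)\}\,dx=(B/\omega_n)(c\sqrt n)^{-n}.$$
The equality holds because $\operatorname{vol}\{R\le t\}=(B/\omega_n)\operatorname{vol}\{|x|\le t\}$ for all $t>0$. $\square$

### Theorem 2

Let $q_\sigma$ be the predictive density given $\sigma$. By scaling, $W_\alpha(q_\sigma)=\sigma W_\alpha(q_1)$, and so $W_\alpha(q)\ge\mathrm E(\sigma)W_\alpha(q_1)$. Also
$$W_\alpha(q)\le\mathrm E_q|C^{\rm aug}|=\mathrm E(\sigma)\,\mathrm E_{q_1}|C^{\rm aug}|.$$
It therefore suffices to treat $q=q_1$, the $\mathrm N_n(0,\Sigma)$ density with $\Sigma=I+\mathbf 1\mathbf 1'/m$.

We have $R_m^2=x'\Sigma^{-1}x$. Thus $q$ is a decreasing function of the gauge $R_m$, whose volume is $B=\omega_n\sqrt{1+n/m}$, and $R_m\sim\chi_n$ under $q$. To prove (4), consider any sequence of pairs $(n,\alpha)$ with $\alpha\to0$. Passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

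*Constant $n$.* Since $|\hat\mu|\le\|X\|\le dR_m$, the interval $\hat\mu\pm(c+2d)R_m$ contains $\pm(c+d)R_m$. By Lemma 1(i) and (ii),
$$c_\alpha\le\kappa(B/\alpha)^{1/n}+2d,\qquad \mathrm E_q|C^{\rm aug}|\le w_\alpha+4d\,\mathrm E\chi_n. \tag{S5}$$
Theorem 1(i) gives the matching lower bound. This proves convergence of the ratio in (4), and also (5).

*Upper bound when $n\to\infty$.* Put $a=\alpha^{-1/n}$. The variable $s^2/\{s^2+n(\bar X-\mu)^2\}$ is $\mathrm{Beta}\{(n-1)/2,1/2\}$, which is stochastically larger than $\mathrm{Beta}\{(n-1)/2,1\}$. Hence
$$\Pr(\sqrt n\,|\bar X-\mu|>ks)\le(1+k^2)^{-(n-1)/2}.$$
Since $s\le R_m$, this gives one valid multiplier for $\bar X\pm cR_m$, and Lemma 1(iii) gives another. Moreover $|\hat\mu-\bar X|\le\sqrt m\,R_m/n$ and $\mathrm E\chi_n\le\sqrt n$. Therefore
$$\tfrac12\mathrm E_q|C^{\rm aug}|\le\sqrt n\,c_\alpha\le\min\Big\{\sqrt{a^{2n/(n-1)}-1},\ (1+n/m)^{1/(2n)}a\Big\}+\sqrt{m/n}.$$
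The first entry of the minimum is asymptotic to $\sqrt{a^2-1}$ if $a$ stays bounded, and the second is if $a\to\infty$. The last term is negligible because $n(a^2-1)\ge2\log(1/\alpha)\to\infty$. So
$$\mathrm E_q|C^{\rm aug}|\le\{2+o(1)\}\sqrt{a^2-1}.$$

*Lower bound when $n\to\infty$.* Put $\Gamma=n(1-a^{-2})$, and note that $\Gamma\ge\min\{n/2,\log(1/\alpha)\}\to\infty$. Fix $\varepsilon\in(0,1)$. Take any $\mu$ and $y=\mu+\Delta$ with $\Delta^2\le(1-\varepsilon)(a^2-1)$.

Let $\Lambda$ be the log likelihood ratio of the sample under $\mathrm N(\mu,1)$ against $\mathrm N(y,1+\Delta^2)$. Under the former,
$$\mathrm E\Lambda=\frac n2\log(1+\Delta^2)\le\log\frac1\alpha-\frac{\varepsilon\Gamma}2,\qquad \operatorname{Var}\Lambda=\frac{n\Delta^2(1+\Delta^2/2)}{(1+\Delta^2)^2}\le\Gamma.$$
The first bound uses $1+\Delta^2\le a^2(1-\varepsilon\Gamma/n)$. Let $\lambda=\log(1/\alpha)-\varepsilon\Gamma/4$. For any valid $C$, a change of measure and Chebyshev's inequality give
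$$\Pr\nolimits_{\mu,1}(y\notin C)\le e^\lambda\alpha+\Pr\nolimits_{\mu,1}(\Lambda>\lambda)\le e^{-\varepsilon\Gamma/4}+\frac{16}{\varepsilon^2\Gamma}.$$
This tends to 0 uniformly in $\mu$, $y$ and $C$. Integrate over $y$, average over $\mu$, and let $\varepsilon\downarrow0$. We obtain $W_\alpha(q)\ge\{2-o(1)\}\sqrt{a^2-1}$, which matches the upper bound. $\square$

### Theorem 3

Let
$$h(x)=\int\prod_i\nu\rho\{\nu(x_i-1)\}\,\Pi(d\nu),$$
the marginal density of $X$ when $\beta=1$. Each factor is at most $2\kappa$ when $\|x\|\le1/2$. So $h$ is continuous at 0, with $h(0)=J>0$.

The posterior density of $t=1/\beta$ is $|t|^{n-1}h(tx)/M(x)$, where
$$M(x)=\int_{\mathbb R}|t|^{n-1}h(tx)\,dt.$$
The function $M$ is positive and homogeneous of degree $-n$. By polar coordinates, its integral over the unit sphere is $2\int h=2$. Hence $M<\infty$ almost everywhere, and $\operatorname{vol}\{M\ge\lambda\}=2/(n\lambda)$ for $\lambda>0$. It follows that $R=\{2/(nM)\}^{1/n}$ is homogeneous of degree 1, with $\operatorname{vol}\{R\le1\}=1$.

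Where $M(x)<\infty$, we have for $z>0$
$$\Pr(\pm\beta>z\mid x)=\frac{R(x)^n}{2z^n}\int_0^1nu^{n-1}h(\pm ux/z)\,du.$$
The integral tends to $J$ as $\|x\|/z\to0$. Evaluating at $z=(1\pm\varepsilon)(J/\alpha)^{1/n}R(x)$ shows that the credible endpoints are
$$\pm\{1+o(1)\}(J/\alpha)^{1/n}R(x), \tag{S6}$$
uniformly on any set where $\|x\|/R(x)$ is bounded.

The function $\nu\rho(\nu)$ is continuous and vanishes at 0 and $\infty$. Its maximizers thus form a nonempty compact subset of $(0,\infty)$. Let $\tilde\nu$ be one of them, and take $\mu=\alpha^{-1/n}$ and $\sigma=\mu/\tilde\nu$. The sampling density divided by $\alpha$ tends pointwise to $\kappa^n$. By (S6), the interval eventually excludes $\mu$ at each $x$ with $0<JR(x)^n<1$, and these points have volume $1/J$. Fatou's lemma gives $\liminf e_\Pi(\alpha)/\alpha\ge\kappa^n/J$.

Now let $\Pi$ have compact support. Then $h$ is continuous, and the tail condition on $\rho$ gives $h(x)=O\{(1+\|x\|)^{-n-1}\}$. So $M$ is finite and continuous away from 0. Thus $R$ is a gauge, and (S6) is uniform over $x\ne0$. Lemma 1(i) now gives $\limsup e_\Pi(\alpha)/\alpha\le\kappa^n/J$, proving (i).

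We always have $J\le\kappa^n$, with equality exactly when $\Pi$ is concentrated on the compact set of maximizers. This proves (ii). Part (iii) follows from (S6), Lemma 1(ii) and Theorem 1(i). $\square$

### Theorem 4

Write $x=s(t\mathbf 1+e)$, where $t=\bar x/s$ and $e$ is a unit vector orthogonal to $\mathbf 1$. Then $dx=\sqrt n\,s^{n-1}\,ds\,dt\,de$, and the total mass of $de$ is $\sqrt n\,b_n$. Hence, for positive $h$,
$$\operatorname{vol}\{x:s\,h(t)\le1\}=b_n\int h(t)^{-n}\,dt. \tag{S7}$$

*The inequality.* Let $p\ge0$ be bounded and compactly supported, with $\int p>0$. Let $F(x)=\int f_{\nu,1}(x)p(\nu)\,d\nu$, where $f_{\mu,\sigma}$ is the sampling density. Define
$$q_T(x)=\int_1^T\sigma^{-n-2}F(x/\sigma)\,d\sigma,\qquad \bar q(x)=\int_0^\infty\sigma^{-n-2}F(x/\sigma)\,d\sigma.$$
For sets attaining $g$, the integral of the width against $q_T$ is
$$\int_1^T\!\!\int\sigma^{-2}\,\mathrm E_{\nu\sigma,\sigma}|C|\;p(\nu)\,d\nu\,d\sigma\le\alpha^{-1/n}\log T\int gp.$$
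The functional $G(q)=\int v^{1/n}q^*(v)\,dv$ is monotone and homogeneous in $q$. Applying Theorem 1(i) to the normalization of $q_T$ therefore gives
$$\int gp\ge2\kappa G(q_T)/\log T. \tag{S8}$$

Since $F$ is positive and continuous with Gaussian decay, $R=\bar q^{-1/(n+1)}$ is a gauge. Its defining integral converges uniformly on $\{R=1\}$. By scaling, for each $\varepsilon>0$ there is a $\lambda$, not depending on $T$, such that $q_T\ge(1-\varepsilon)\bar q$ on $\{\lambda\le R\le T/\lambda\}$. Rearranging $\bar q$ on this shell gives, as $T\to\infty$,
$$G(q_T)\ge(1-\varepsilon)\int_{B\lambda^n}^{B(T/\lambda)^n}(v-B\lambda^n)^{1/n}(B/v)^{1+1/n}\,dv=(1-\varepsilon)B^{1+1/n}\{n\log T+O(1)\}.$$
So (S8) implies $\int gp\ge2\kappa nB^{1+1/n}$.

It remains to bound $B$. Let $\bar Z\sim\mathrm N(0,1/n)$ be independent of $\chi$. Substituting $u=s/\sigma$ in the definition of $\bar q$ gives
$$\bar q(x)=s^{-n-1}k(t),\qquad k(t)=\frac{\mathrm E\{\chi^2p(t\chi-\bar Z)\}}{nb_n}.$$
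Put $r=n/(n+1)$ and $\|k\|_r=(\int k^r)^{1/r}$. By (S7), $B=b_n\int k^r$. Since $r<1$, Minkowski's integral inequality for nonnegative functions holds in the reverse direction, and so
$$\|k\|_r\ge\frac{\mathrm E(\chi^{2-1/r})\,\|p\|_r}{nb_n}.$$
As $2-1/r=1-1/n$, combining these bounds gives $\int gp\ge\gamma_n\|p\|_r$.

Choose $p=g^{-n-1}$ on $E_j=\{|\nu|\le j,\ g\ge1/j\}$, and $p=0$ elsewhere. With $I_j=\int_{E_j}g^{-n}$, the last inequality reads $I_j\ge\gamma_nI_j^{1+1/n}$. So $I_j\le\gamma_n^{-n}$, and letting $j\to\infty$ proves (7).

*Sharpness.* For large $L$, take the gauge
$$R=\max\{s,\ s^{1-1/n}|\bar x|^{1/n},\ L^{1/n-1}|\bar x|\}.$$
By (S7), $B\sim2b_n\log L$. By Lemma 1(i), the function $g(\nu)=2(1+\varepsilon)\kappa B^{1/n}\mathrm E_{\nu,1}R$ is attainable for every $\varepsilon>0$. Bounding the maximum by the sum gives
$$\mathrm E_{\nu,1}R\le|\nu|^{1/n}\,\mathrm E\chi^{1-1/n}+|\nu|L^{1/n-1}+O(1).$$
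On $\log L\le|\nu|\le L/\log L$, the last two terms are uniformly $o(|\nu|^{1/n})$ as $L\to\infty$. Integration over this range gives $\int(\gamma_n/g)^n\ge(1+\varepsilon)^{-n}-o(1)$.

*The integral test.* Necessity follows from (7). For sufficiency, take
$$R=\inf_{j\ge0}\ g(2^j)\max\{s,\ 2^{-j}|\bar x|\}.$$
By (S7), $B$ is at most a constant times $\sum_j2^jg(2^j)^{-n}$. This sum is finite because $g$ is monotone and $\int g^{-n}<\infty$. Choosing $j$ with $2^j\le\max(1,|\nu|)<2^{j+1}$ shows that $\mathrm E_{\nu,1}R$ is at most a constant times $g(\nu)$. Lemma 1(iii) supplies the required intervals. $\square$

### Theorem 5

Constants $c_j>0$ depend only on $n$. Recall that $t_{1-\alpha/2,n-1}$ is asymptotic to a constant times $\alpha^{-1/(n-1)}$.

(i) The gauge $R=\max\{s,|\bar x|/L\}$ has $B=c_1L$, and $\mathrm E_{\mu,\sigma}R\le c_2\sigma$ for $|\nu|\le L$. Lemma 1(iii) gives $M_\alpha(L)\le c_3(L/\alpha)^{1/n}$. Student's interval gives the other upper bound.

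For the lower bound, let $q$ be the predictive density when $\sigma=1$ and $\mu$ is uniform on $[-L,L]$. Then $D\le c_4L$ and $q\le c_5/L$. The latter gives $Q(v)\ge1-c_5v/L$, so $G(q)\ge c_6L^{1/n}$ by (S1). By (3),
$$\sqrt{M_\alpha(L)}\ge\sqrt{2\kappa c_6(L/\alpha)^{1/n}}-\sqrt{2c_4L}.$$
For a suitable $c_7$, the second term is at most half the first whenever $L\le L_0=c_7\alpha^{-1/(n-1)}$. This proves the bound for $L\le L_0$. For small $\alpha$ we have $L_0\ge1$, and for $L>L_0$ we use $M_\alpha(L)\ge M_\alpha(L_0)$.

(ii) Necessity follows from (i). Suppose $\lambda=L\alpha^{1/(n-1)}\to0$, and put $\delta=\sqrt\lambda$. Intersect Student's interval at error probability $(1-\delta)\alpha$ with the gauge interval from (i) at error probability $\delta\alpha$. Both are centered at $\bar X$, and the intersection is valid by the union bound.

For every sample, its width relative to Student's $1-\alpha$ interval is at most
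$$t_{1-(1-\delta)\alpha/2,\,n-1}\big/\,t_{1-\alpha/2,\,n-1}\longrightarrow1.$$
On $|\nu|\le L$, its relative expected width is at most a constant times
$$\{L/(\delta\alpha)\}^{1/n}\alpha^{1/(n-1)}=(\lambda/\delta)^{1/n}\longrightarrow0.\qquad\square$$
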